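# A Short Proof of the Link Formula for PageRank Fairness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A link recommender that aims at fairness needs to know how a new edge changes the PageRank held by a group of nodes. Tsioutsiouliklis, Pitoura, Semertzidis and Tsaparas expressed this change in closed form, using a formula for the inverse of a perturbed matrix. In this paper, we prove their theorem in three short equations, using only that PageRank is linear in the jump vector and nonnegative. The proof covers every finite directed graph, every restart probability in $(0,1)$, and every jump distribution shared by the old and the new graph. Nodes without out-links need no separate treatment, and the equation that yields the formula also shows that its denominator is positive. The same argument gives their formulas for adding several edges at one node and for deleting an edge.

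**KEYWORDS:** PageRank, link recommendations, algorithmic fairness

## 1 INTRODUCTION

PageRank [4] is widely used to decide which members of a network are visible, so the share of it that a group receives is a natural measure of fairness. Tsioutsiouliklis et al. [10] proposed raising this share by recommending links. Their approach rests on an exact formula, Theorem 4.1 of [10], for the effect of adding an edge $(x,y)$ on the PageRank (PR) and personalized PageRank (PPR) of a group.

In this paper, we look for the most direct reason that the formula holds. The new edge takes some amount $t$ of PageRank from the old out-neighbors of $x$ and hands it to $y$. In the old graph, a change of the jump vector has the same effect, so the PageRank vector moves by $t$ times a known vector. Since $t$ is a fixed fraction of the new PageRank of $x$, coordinate $x$ of this relation determines $t$.

Our contributions are the following:

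- We give a self-contained proof of the full theorem that treats PR and PPR, and sources with or without out-links, in a single argument.
- We obtain the positivity of the denominator from the same argument. In [10] this takes two further lemmas.
- We derive the formulas for several new edges with a common source, and for a deleted edge, by substitution.

The formulas are known, and our contribution is the proof. Section 2 credits its ingredients and compares it with earlier proofs. Section 3 fixes the notation, Section 4 contains the results, and Section 5 concludes.

## 2 RELATED WORK

**Proofs by updating an inverse.** The proof in [10] applies Miller's formula [8] for the inverse of a rank-one perturbation, evaluates two matrix products and a trace, and averages the PPR formula to obtain the PR formula. The sign of the denominator is settled in an appendix, by counting the visits of an absorbing random walk.

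The effect of new out-links was studied earlier by Avrachenkov and Litvak [1]. The shortest earlier derivation that we know is due to de Kerchove, Ninove and Van Dooren [5, Lemma 4], who allow any change in the out-links of one node. They quote the Sherman–Morrison formula, which carries the computation, and they control the sign of the denominator with a separate maximum principle [5, Lemma 1(a) and Theorem 5]. Boldi and Vigna [3] also use Sherman–Morrison for edge additions. Liu et al. [7] use it for fair rewiring, again with a separate lemma for the sign. Our proof needs neither an inverse-update formula nor a comparison between the PPR values of different nodes.

**Perturbation identities.** Our first step writes the change in PageRank as a PageRank vector of the old graph with a signed jump vector. Identities of this type go back at least to Schweitzer [9]. The closest statement is that of Boldi, D'Ascenzo, Furia and Vigna [2, Lemma 4.2], who use it to study monotonicity and who also work with the flow along a new edge. Our second step solves for one unknown scalar. This is the standard device behind the direct derivation of the Sherman–Morrison formula; see [6] for the history of that formula. We apply the two steps to the PageRank equation itself. With the flow as the unknown, the scalar equation gives the denominator of [10] in its stated form, together with its sign.

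## 3 DEFINITIONS

### 3.1 The PageRank Algorithm

Let $G=(V,E)$ be a finite directed graph. Node $x$ has out-neighbors $N_x$ and out-degree $d_x$. Let $A_x=N_x$ if $d_x>0$, and $A_x=V$ if $d_x=0$. Row $\mathbf P_x$ of the transition matrix $\mathbf P$ is the uniform distribution on $A_x$, as in [10]. All vectors are row vectors, and $\mathbf e_w$ is the unit vector of node $w$.

Fix a restart probability $\gamma\in(0,1)$, and let $\beta=(1-\gamma)/\gamma$. The PageRank vector with jump vector $\mathbf v$ is the solution of

$$\mathbf p=(1-\gamma)\,\mathbf p\mathbf P+\gamma\,\mathbf v. \tag{1}$$

For PR, $\mathbf v$ is a probability distribution, usually the uniform one. The PPR vector $\mathbf p_w$ of node $w$ is the solution for $\mathbf v=\mathbf e_w$. We need only the basic fact that makes these definitions meaningful.

**Lemma 3.1.** *For every real vector $\mathbf v$, with entries of any sign, Equation 1 has the unique solution $\mathbf p=\sum_w\mathbf v(w)\,\mathbf p_w$. If $\mathbf v\ge 0$, then $\mathbf p\ge\gamma\mathbf v$.*

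*Proof.* Since $\mathbf P$ is stochastic, the series $\sum_{k\ge0}(1-\gamma)^k\mathbf P^k$ converges to the inverse of $\mathbf I-(1-\gamma)\mathbf P$. The unique solution is therefore $\gamma\mathbf v\sum_{k\ge0}(1-\gamma)^k\mathbf P^k$. It is linear in $\mathbf v$, and for $\mathbf v\ge0$ it is at least its first term. □

### 3.2 PageRank Fairness

For a group $S\subseteq V$ and a vector $\mathbf z$, let $\mathbf z(S)=\sum_{w\in S}\mathbf z(w)$. Primes denote quantities in the modified graph, with the same $\gamma$ and the same jump vector. Following [10], the *fairness gain* and the *personalized fairness gain* of adding the edge $(x,y)$ are

$$\mathit{fgain}((x,y),S)=\mathbf p'(S)-\mathbf p(S),\qquad \mathit{pgain}_u((x,y),S)=\mathbf p'_u(S)-\mathbf p_u(S).$$

## 4 THE EFFECT OF LINKS ON FAIRNESS

### 4.1 The Gain of a New Link

**Theorem 4.1** ([10, Theorem 4.1], with the sign of the denominator). *Let $S\subseteq V$ and $(x,y)\notin E$, and let*

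$$\boldsymbol\Delta=\beta\Big(\mathbf p_y-\frac1{|A_x|}\sum_{w\in A_x}\mathbf p_w\Big),\qquad \Lambda((x,y),S)=\frac{\boldsymbol\Delta(S)}{d_x+1-\boldsymbol\Delta(x)}.$$

*The denominator is positive, and:*

1. *for every jump distribution, $\mathit{fgain}((x,y),S)=\Lambda((x,y),S)\,\mathbf p(x)$;*
2. *for every node $u$, $\mathit{pgain}_u((x,y),S)=\Lambda((x,y),S)\,\mathbf p_u(x)$.*

Writing out $A_x$ for $d_x\ne0$ and for $d_x=0$ gives exactly the two cases of $\Lambda$ in [10].

*Proof.* Fix a jump distribution $\mathbf v$, and let $t=\mathbf p'(x)/(d_x+1)$. The new edge changes only row $x$ of $\mathbf P$, which becomes $(d_x\mathbf P_x+\mathbf e_y)/(d_x+1)$, even when $d_x=0$. Hence $\mathbf p'\mathbf P'=\mathbf p'\mathbf P+t(\mathbf e_y-\mathbf P_x)$, and the PageRank equation of the new graph reads

$$\mathbf p'=(1-\gamma)\,\mathbf p'\mathbf P+\gamma\big(\mathbf v+t\beta(\mathbf e_y-\mathbf P_x)\big). \tag{2}$$

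This is Equation 1 for the old graph with a different jump vector, so Lemma 3.1 gives

$$\mathbf p'=\mathbf p+t\boldsymbol\Delta. \tag{3}$$

Since $\mathbf p'(x)=(d_x+1)t$, coordinate $x$ of Equation 3 says

$$\big(d_x+1-\boldsymbol\Delta(x)\big)\,t=\mathbf p(x). \tag{4}$$

The factor in parentheses does not depend on $\mathbf v$. It is positive, because for $\mathbf v=\mathbf e_x$ Lemma 3.1 gives $t\ge0$ and $\mathbf p(x)\ge\gamma>0$. Solving Equation 4 for $t$ and summing Equation 3 over $S$ proves part 1. Part 2 is the case $\mathbf v=\mathbf e_u$. □

The proof gives each part of the formula a meaning. The quantity $t$ is the PageRank that $x$ assigns to the new edge, before damping, and $\boldsymbol\Delta(S)$ is the gain of the group per unit assigned. The term $\boldsymbol\Delta(x)$ is the feedback of the edge on its own source. When $\mathbf p(x)>0$, the denominator equals $(d_x+1)\,\mathbf p(x)/\mathbf p'(x)$.

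Since the denominator is positive, the criterion of [10, Lemma 4.4] for a useful edge follows at once.

**Corollary 4.2.** *If $\mathbf p(x)>0$, as is the case for the uniform jump vector, then adding $(x,y)$ increases $\mathbf p(S)$ if and only if*

$$\mathbf p_y(S)>\frac1{|A_x|}\sum_{w\in A_x}\mathbf p_w(S).$$

*The same criterion holds for $\mathbf p_u(S)$ if $\mathbf p_u(x)>0$. If $\mathbf p_u(x)=0$, then $\mathbf p_u(S)$ does not change.*

### 4.2 Sets of Links and Existing Links

The proof used only the form of the change in row $x$, so it also gives the general one-row formula (compare [5, Lemma 4]).

**Theorem 4.3.** *Let $\mathbf P'$ be a stochastic matrix that agrees with $\mathbf P$ outside row $x$. Suppose that $\mathbf P'_x-\mathbf P_x=(\mathbf a-\mathbf b)/m$ for distributions $\mathbf a,\mathbf b$ and a number $m>0$. Let $\boldsymbol\Delta=\beta\sum_w(\mathbf a(w)-\mathbf b(w))\,\mathbf p_w$. Then $m-\boldsymbol\Delta(x)>0$, and for every jump distribution and every $S\subseteq V$,*

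$$\mathbf p'(S)-\mathbf p(S)=\frac{\boldsymbol\Delta(S)}{m-\boldsymbol\Delta(x)}\,\mathbf p(x).$$

*Proof.* For $t=\mathbf p'(x)/m$ we have $\mathbf p'\mathbf P'=\mathbf p'\mathbf P+t(\mathbf a-\mathbf b)$. The proof of Theorem 4.1 now applies with $m$ in place of $d_x+1$ and $\mathbf a-\mathbf b$ in place of $\mathbf e_y-\mathbf P_x$. □

The remaining link formulas of [10] are the following instances.

| Change at node $x$ | $\mathbf a$ | $\mathbf b$ | $m$ |
|---|---|---|---|
| Add $k\ge1$ new edges | uniform on their targets | $\mathbf P_x$ | $(d_x+k)/k$ |
| Delete $(x,y)$, with $d_x>1$ | $\mathbf P_x$ | $\mathbf e_y$ | $d_x-1$ |
| Delete $(x,y)$, with $d_x=1$ | uniform on $V$ | $\mathbf e_y$ | $1$ |

In the three cases, the new row is $(d_x\mathbf P_x+k\mathbf a)/(d_x+k)$, $(d_x\mathbf P_x-\mathbf e_y)/(d_x-1)$, and $\mathbf a$, respectively, which verifies the hypothesis. The first case is Theorem 4.5 of [10]. The other two give its Theorem 4.6 after a change of sign, since the value of an existing edge is defined there as $\mathbf p(S)-\mathbf p'(S)$.

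## 5 CONCLUSIONS

In this paper, we gave a short proof of the formula for the fairness gain of a link. Changing the out-links of one node moves the PageRank vector in a direction that does not depend on the jump vector. One coordinate of this relation determines the size of the move and shows that the denominator of the formula is positive.
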